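\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jaff}{J^{\mathrm{aff}}}
\DeclareMathOperator{\vecc}{\mathbf{vec}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Local and Remote Controllers over General Lossy Channels:\\ A One-or-Infinity Law under Full Local Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear plant with a local controller, which sees the state, and a remote controller, which sees it through a channel. Ouyang, Asghari and Nayyar showed that linear strategies are optimal when this is a packet-drop channel. We ask which other channels have this property. We allow any memoryless channel whose output is known to both controllers and is blank with probability at least $p>0$, and we assume that the local input matrix has full row rank. Consider the ratio of the best cost with an affine local strategy to the optimal cost. We prove that its supremum over finite horizons, time-varying positive definite quadratic costs and nondegenerate Gaussian initial states and noises is either one or infinity. It is one exactly when, outside a null set of states, the channel is equivalent to a packet-drop channel. In particular, the supremum becomes infinite if the delivered packets are noisy or if the drop probability depends on the state, however slightly.
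\end{abstract}

\section{Introduction}

In a networked control system, a controller placed next to the plant usually knows more than one reached through the network. The better informed controller also moves the state, so it influences what the other controller learns. Witsenhausen \cite{Wit} showed that such an influence can make affine strategies suboptimal, even with linear dynamics, quadratic cost and Gaussian noise.

Ouyang, Asghari and Nayyar \cite{OAN} found a model in which the influence is present but harmless. A local controller observes the state, and a remote controller receives it over a packet-drop channel with acknowledgments. The model is neither partially nested \cite{HoChu} nor stochastically nested \cite{Yuk}, yet linear strategies are optimal for every plant, horizon and positive definite cost. In that model a delivered packet contains the exact state, and losses are unrelated to the state. In this paper we ask how far these two idealizations can be relaxed: \emph{for which channels does the conclusion of \cite{OAN} hold, at least up to a constant factor?}

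The result of \cite{OAN} has been extended to several local controllers \cite{AON} and to the infinite horizon \cite{OANinf,LX}, and it has an elementary proof \cite{AM}. These works keep the packet-drop channel. The closest negative results concern additive Gaussian observation noise. For that channel, Mitter and Sahai \cite{MS} showed that quantizing the state can beat affine strategies by an unbounded factor, and Park and Sahai \cite{PS} obtained unbounded gains over an infinite horizon. Bansal and Ba\c{s}ar \cite{BB} identified cost structures under which affine strategies are optimal. Recently, Lu and Li \cite{LL} found the exact parameter region in which they are optimal in Witsenhausen's problem. Multistage variants and non-Gaussian initial states are treated in \cite{ZB,ET}.

Our problem differs from these because the channel is the unknown. We know of no earlier classification of channels of this kind. It cannot be obtained by inserting each channel into Witsenhausen's two-stage problem. Indeed, let the observation in that problem be dropped with probability $p$, and let the control weight be $k^2$. Completing the square gives back the original problem with weight $(k^2+p)/(1-p)$. By \cite[Theorem 1]{LL}, affine strategies are optimal whenever this weight is at least $4$. So for $p\ge4/5$ that problem yields no counterexample at all.

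We give a complete answer for memoryless channels that lose the packet with probability at least $p>0$, when the local controller can move the state in every direction. If the channel is equivalent to a packet-drop channel, affine local strategies are optimal. For every other such channel they lose an unbounded factor, over Gaussian problems with finite horizons and time-varying costs. No density, continuity or additivity is assumed of the channel.

Our nonlinear strategies quantize the state, an idea due to \cite{Wit,MS}. We also use standard statistical tools: the Bhattacharyya bound, Le Cam's two-point method and Pinsker's inequality \cite{Tsy}. The main work is to show that every channel outside the packet-drop class can be used so that a quantized state is learned at a strictly faster rate than a Gaussian one.

\subsection{Organization}
Section \ref{sec:model} describes the model and states the problem. Section \ref{sec:test} introduces a family of test problems and a criterion for affine strategies to fail. Section \ref{sec:main} classifies the channels, and Section \ref{sec:conc} concludes. Proofs omitted from the text are in the Appendix.

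\subsection*{Notation}
We write $X_{s:t}$ for $(X_s,\dots,X_t)$, $\vecc(\cdot)$ for stacked column vectors, and $x^i$ for the $i$th entry of $x$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. The Gaussian law with mean $b$ and covariance $C$ is $\mathcal N(b,C)$, and $\gamma=\mathcal N(0,I)$. On Euclidean spaces, ``a.e.'' and ``positive measure'' refer to Lebesgue measure. All strategies and estimators are Borel.

\section{System Model and Problem Formulation}
\label{sec:model}

As in \cite{OAN}, the plant and the cost are
\begin{align}
&X_{t+1}=AX_t+B^LU^L_t+B^RU^R_t+W_t,\qquad t=0,\dots,T,\\
&J=\ee\sum_{t=0}^TS_t^\tp R_tS_t,\qquad S_t=\vecc(X_t,U^L_t,U^R_t).
\end{align}
Here $X_t\in\R^n$, the actions $U^L_t$ and $U^R_t$ of the local and remote controllers have at least one entry each, and every $R_t$ is positive definite.

A \emph{channel} is a Borel probability kernel $x\mapsto K_x$ from $\R^n$ to a standard Borel space $\mathcal Z$. Its output at time $t$ is $Z_t=\chi(X_t,\Theta_t)$, where $\chi(x,\Theta_t)$ has law $K_x$. The seeds $\Theta_t$ are i.i.d.\ and independent of $X_0$ and $W_{0:T}$. Throughout, the channel is \emph{lossy}: there are a symbol $\emptyset\in\mathcal Z$ and a number $p>0$ with
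\begin{align}
K_x(\{\emptyset\})\ge p\quad\text{for all }x. \label{eq:lossy}
\end{align}
The remote controller chooses $U^R_t$ as a function of $Z_{0:t}$. The local controller chooses $U^L_t$ as a function of $(X_{0:t},Z_{0:t})$. The packet-drop channel of \cite{OAN} is $K_x=p\,\delta_\emptyset+(1-p)\delta_x$.

\begin{definition}
A pair of strategies is \emph{affine} if
\[
U^L_t=u_t(Z_{0:t})+\sum_{s=0}^tL_{t,s}(Z_{0:t})X_s,\qquad t=0,\dots,T,
\]
for some functions $u_t$ and $L_{t,s}$. The remote strategy is unrestricted.
\end{definition}

This class is deliberately wide. It allows nonlinear filtering of the channel outputs and gains that depend on those outputs. Our lower bounds therefore also hold for narrower notions of linearity.

A \emph{Gaussian instance} consists of a horizon $T$, matrices $R_{0:T}$, and independent Gaussian vectors $X_0,W_0,\dots,W_T$ with nonsingular covariances, the $W_t$ having mean zero. Let $J^*$ and $\Jaff$ be the infima of $J$ over all pairs and over affine pairs. Then $0<J^*\le\Jaff<\infty$.

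\begin{problem}
\label{prob}
For a given plant $(A,B^L,B^R)$ and lossy channel $K$, determine
\[
\Pi(K)=\sup\{\Jaff/J^*:\text{ Gaussian instances}\}.
\]
\end{problem}

The answer involves the following class of channels.

\begin{definition}
\label{def:aon}
A channel is \emph{all-or-nothing} if there are a Borel set $D\subset\mathcal Z$, a measure $\nu$ and a Borel map $\phi:\mathcal Z\to\R^n$ such that, for a.e.\ $x$,
\[
K_x(\,\cdot\cap D)=\nu,\qquad K_x(\{z\notin D:\phi(z)\ne x\})=0 .
\]
\end{definition}

An output in $D$ says nothing about the state, and any other output determines it. Such a channel is equivalent to a packet-drop channel with drop probability $\nu(D)$.

\section{Test Problems and a Criterion for Suboptimality}
\label{sec:test}

We first isolate the instances that we need. A \emph{test problem} is specified by a horizon $T\ge1$, a vector $b$, a number $\eps>0$, a coordinate $i$, invertible matrices $\Phi_{1:T}$, and weights $\lambda_0=1$ and $\lambda_1,\dots,\lambda_T>0$. Its state, outputs and cost are
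\begin{align}
&\xi_0\sim\mathcal N(b,I),\qquad \xi_{t+1}=\xi_t+U_t+\sqrt\eps N_t\quad(0\le t<T),\label{eq:test}\\
&Z_t=\chi(\Phi_t\xi_t-\tau_t,\Theta_t)\quad(1\le t\le T),\label{eq:testobs}\\
&\sum_{t=0}^{T-1}\lambda_t\ee|U_t|^2+\lambda_T\ee(\xi^i_T-\hat\xi)^2 .\label{eq:testcost}
\end{align}
The $N_t$ are independent standard Gaussian vectors. The local controller chooses $U_t$ from $(\xi_{0:t},Z_{1:t})$, and the remote controller chooses $\hat\xi\in\R$ from $Z_{1:T}$.

In an \emph{unsteered} test problem, $\tau_t=0$. In a \emph{steered} one, $n=1$, $\Phi_t=1$, and the remote controller also chooses $\tau_t$ from $Z_{1:t-1}$. A strategy is affine if each $U_t$ is affine in $\xi_{0:t}$ for fixed $Z_{1:t}$.

\begin{lemma}
\label{lm:embed}
Let $\rank B^L=n$. Suppose that in some test problem every affine strategy costs at least $c$, and some strategy with deterministic $\tau_{1:T}$ costs less than $c'$. Then $\Pi(K)\ge pc/c'$.
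\end{lemma}

Next we split the channel into two parts. Let $\rho=\int K_x\,\gamma(dx)$. Choose a jointly Borel version $f(x,z)\in[0,1]$ of the density of $K_x$ with respect to $K_x+\rho$; it exists by Doob's theorem \cite[V.58]{DM}. Put $\Sigma_x=\{z:f(x,z)=1\}$, and put $k_x=f/(1-f)$ off $\Sigma_x$ and $k_x=0$ on it. Then
\begin{align}
K_x=k_x\rho+K^s_x,\qquad K^s_x=K_x(\,\cdot\cap\Sigma_x),\qquad\rho(\Sigma_x)=0 .
\end{align}
We call $k_x\rho$ the regular part and $K_x^s$ the singular part. We regard $x\mapsto k_x$ as a Borel map into the separable space $L^1(\rho)$. Define
\begin{align}
a(x)&=\int k_x\,d\rho,\qquad\alpha=\esssup_xa(x),\nonumber\\
\beta(x,y)&=\int\sqrt{k_xk_y}\,d\rho=\frac{a(x)+a(y)}2-\frac12\int\big(\sqrt{k_x}-\sqrt{k_y}\big)^2d\rho .\label{eq:beta}
\end{align}
By \eqref{eq:lossy}, all three quantities lie in $[p,1]$. From now on we identify $\mathcal Z$ with a Borel subset of $[0,1]$.

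\begin{definition}
A tuple $(x_1,\dots,x_M)$ of points of $\R^n$ is \emph{generic} if, for every $l$,
\begin{enumerate}[(i)]
\item $a(x_l)\le\alpha$;
\item $x_l$ is a Lebesgue point of each function $\mu_q(x)=\int z^qK_x(dz)$, $q=1,2,\dots$;
\item $K_{x_l}(\Sigma_{x_j})=0$ for all $j\neq l$.
\end{enumerate}
\end{definition}

Almost every tuple is generic. For (iii), this follows from Fubini's theorem, since $\int K_x(\Sigma_y)\gamma(dx)=\rho(\Sigma_y)=0$ for every $y$. The next lemma says that generic points can be told apart even under a small disturbance.

\begin{lemma}
\label{lm:decode}
Let $(x_{1,t},\dots,x_{M,t})$ be generic for $t=1,\dots,T$. Let $G_{1:T}$ be jointly Gaussian with mean zero, each $G_t$ having nonsingular covariance. Let $P^\eps_l$ be the law of the outputs when the channel inputs are $x_{l,t}+\sqrt\eps G_t$, $t=1,\dots,T$. For every nonconstant function $\Lambda$ on $\{1,\dots,M\}$ there is a decoder $d$ on $\mathcal Z^T$, with values in the range of $\Lambda$, such that for all small $\eps$
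\[
\sum_{l=1}^MP^\eps_l\big(d\ne\Lambda(l)\big)\le M^2\max_{\Lambda(j)\ne\Lambda(l)}\ \prod_{t=1}^T\beta(x_{j,t},x_{l,t}).
\]
\end{lemma}

Call $(x_1,\dots,x_M)$, $M\ge2$, a \emph{$\delta$-codebook} for $b$ if $\ee\min_l|\xi_0-x_l|^2<\delta$ when $\xi_0\sim\mathcal N(b,I)$. For large $M$, the $\delta$-codebooks form a nonempty open set.

Fix $b$, $i$ and a sequence $\Phi_1,\Phi_2,\dots$ of invertible matrices. A strategy for an unsteered test problem is \emph{frozen} if $U_0$ is affine in $\xi_0$, $\ee|U_0|^2\le1/4$, and $U_t=0$ for $t\ge1$. With $\psi(u)=\min(1,u^2)$, and for a given codebook, put
\begin{align}
e_T=\liminf_{\eps\to0}\ \inf_{\text{frozen}}\ \ee\,\psi(\xi^i_T-\hat\xi),\qquad
\beta_T=\max_{j\ne l}\prod_{t=1}^T\beta(\Phi_tx_j,\Phi_tx_l).
\end{align}
Thus $e_T$ measures how well a Gaussian state can be learned from $T$ outputs, while $\beta_T$ bounds the error for a quantized state. The main result of this section compares the two.

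\begin{theorem}
\label{thm:crit}
Let $(x_l)$ be a $\delta$-codebook for $b$ such that $(\Phi_tx_l)_l$ is generic for every $t$. If $\sup_Te_T/\beta_T=\infty$, then there is an unsteered test problem in which every affine strategy costs at least $1/5$ and some strategy costs less than $2\delta$.
\end{theorem}

\section{Classification of Channels}
\label{sec:main}

The following theorem solves Problem \ref{prob} under full local actuation.

\begin{theorem}
\label{thm:main}
Let $K$ be a lossy channel.
\begin{enumerate}[(i)]
\item If $K$ is all-or-nothing, then $\Pi(K)=1$ for every plant.
\item If $K$ is not all-or-nothing, then $\Pi(K)=\infty$ for every plant with $\rank B^L=n$.
\end{enumerate}
\end{theorem}

The proof of (ii) uses four lemmas. The first sorts channels by their regular parts. For a sequence $\Phi_t$ of period $m$, let
\[
\alpha_\Phi=\esssup_x\prod_{t=1}^ma(\Phi_tx).
\]

\begin{lemma}
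\label{lm:cases}
Every lossy channel satisfies at least one of the following.
\begin{enumerate}[(a)]
\item For every $\delta>0$ there are $b$, a $\delta$-codebook $(x_l)$ for $b$, and a sequence of invertible matrices $\Phi_t$ with some period $m$, such that every $(\Phi_tx_l)_l$ is generic and $\beta_m<\alpha_\Phi$.
\item The map $x\mapsto k_x$ is a.e.\ constant.
\item $n=1$, and there are $k_+\ne k_-$, both of integral $\alpha$, with $k_x=k_+$ for a.e.\ $x>0$ and $k_x=k_-$ for a.e.\ $x<0$.
\end{enumerate}
\end{lemma}

In case (a), quantization improves the exponential rate at which the state is learned.

\begin{lemma}
\label{lm:exp}
Let $\Phi_t$ have period $m$, and let $0<r<\alpha_\Phi$. For any $b$ and $i$ there is $c>0$ such that $e_{qm}\ge c\,r^q$ for all $q\ge1$.
\end{lemma}

In case (b), quantization gains at least a factor proportional to $T$. One singular output identifies a quantized state, but it does not always identify a Gaussian one.

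\begin{lemma}
\label{lm:poly}
Suppose that (b) holds and $K$ is not all-or-nothing. Let $b=0$ and $\Phi_t=I$. There are $i$ and $c>0$ such that $e_T\ge c\lfloor T/2\rfloor\alpha^T$ for all $T$.
\end{lemma}

In case (c), the regular part sees only the sign of the state, and no choice of $\Phi_t$ separates two points of the same sign. Here we let the remote controller move a threshold, while the local controller repairs its rare wrong decisions.

\begin{lemma}
\label{lm:sign}
Suppose that (c) holds. There is $c>0$ such that, for every $\delta>0$, there is a steered test problem in which every affine strategy costs at least $c$ and some strategy with deterministic $\tau_{1:T}$ costs less than $2\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We use \cite[Theorem 3]{OAN}. It states that the packet-drop problem has an optimal pair in which $U^R_t$ is linear in $\hat X_t$ and $U^L_t$ is linear in $(X_t,\hat X_t)$, where $\hat X_t$ is the conditional mean of $X_t$ given the channel outputs up to time $t$.

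In a Gaussian instance, $X_t$ has a density under every pair of strategies. So it almost surely avoids the exceptional set in Definition \ref{def:aon}. Put $\tilde Z_t=\emptyset$ if $Z_t\in D$, and $\tilde Z_t=\phi(Z_t)$ otherwise. Then $\tilde Z_t$ is the output of a packet-drop channel with drop probability $\nu(D)$. Hence the optimal pair for that channel can be run over $K$, and it is affine.

Conversely, $Z_t$ can be simulated from $\tilde Z_t$ and an independent seed: draw it from $\nu/\nu(D)$ if $\tilde Z_t=\emptyset$, and from $K_x(\,\cdot\mid\mathcal Z\setminus D)$ if $\tilde Z_t=x$. Conditioning on these seeds shows that the cost of any pair over $K$ is an average of costs of pairs over the packet-drop channel. Therefore $J^*=\Jaff$.

(ii) Fix $\delta>0$ and apply Lemma \ref{lm:cases}. In case (a), choose $r\in(\beta_m,\alpha_\Phi)$. Since $\beta_{qm}=\beta_m^q$, Lemma \ref{lm:exp} gives $e_{qm}/\beta_{qm}\to\infty$. In case (b), take $b=0$, $\Phi_t=I$, and a generic $\delta$-codebook on which $k_x$ takes its a.e.\ value. Then $\beta_T=\alpha^T$, and Lemma \ref{lm:poly} gives $e_T/\beta_T\to\infty$. In both cases, Theorem \ref{thm:crit} and Lemma \ref{lm:embed} give $\Pi(K)\ge p/(10\delta)$. In case (c), Lemmas \ref{lm:sign} and \ref{lm:embed} give $\Pi(K)\ge pc/(2\delta)$. Now let $\delta\to0$.
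\end{proof}

Theorem \ref{thm:main} applies directly to the usual refinements of the packet-drop model.

\begin{corollary}
\label{cor}
Let $\rank B^L=n$. Then $\Pi(K)=\infty$ for each of the following lossy channels.
\begin{enumerate}[(i)]
\item The output alphabet is finite or countable, and $K_x$ is not a.e.\ constant.
\item The drop probability $K_x(\{\emptyset\})$ is not a.e.\ constant.
\item Packets are dropped with probability $p\in(0,1)$ and otherwise carry $CX_t+V_t$, where $V_t$ is independent i.i.d.\ noise, and either $0<\rank C<n$, or $C=I$ and $V_t$ is not almost surely constant.
\end{enumerate}
\end{corollary}

\begin{remark}
Neither hypothesis of Theorem \ref{thm:main}(ii) can simply be deleted. If $B^L=0$, the local controller minimizes each stage cost separately, and this gives an affine rule for every channel. For the channel $Z_t=|X_t|$ with $n=1$, which is not lossy, every function of $(X_t,Z_{0:t})$ is affine in our sense, because $Z_t$ leaves at most two values for $X_t$. By the argument of \cite[Lemma 1]{OAN}, the local controller needs no other functions.
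\end{remark}

\section{Conclusion}
\label{sec:conc}

We determined which lossy memoryless channels keep affine local strategies optimal in all Gaussian instances, when the local input matrix has full row rank. They are the channels equivalent to the packet-drop channel of \cite{OAN}. For all others, affine strategies are not within any constant factor of optimal. Our counterexamples use time-varying costs with cross terms, as \cite{OAN} permits, together with long horizons and small process noise. The classification for time-invariant costs, and for local input matrices of intermediate rank, remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lm:embed}]
Let $\Phi_0=I$, $X_0\sim\mathcal N(b,I)$, $W_t=\sqrt\eps\,\Phi_{t+1}N_t$ for $t<T$, and $W_T\sim\gamma$. Let $Y_t$ be the first entry of $U^R_t$. In the unsteered case define
\[
\xi_t=\Phi_t^{-1}X_t,\qquad U_t=\Phi_{t+1}^{-1}[A,B^L,B^R]S_t-\Phi_t^{-1}X_t,\qquad\hat\xi=Y_T .
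\]
In the steered case define $\tau_t=\sum_{s<t}Y_s$ and
\[
\xi_t=X_t+\tau_t,\qquad U_t=[A,B^L,B^R]S_t-X_t+Y_t,\qquad\hat\xi=Y_T+\tau_T .
\]
In both cases \eqref{eq:test} and \eqref{eq:testobs} hold, $U_t$ is linear in $S_t$, and $\xi^i_T-\hat\xi$ is linear in $S_T$. So for $\eta>0$ we can define positive definite matrices by
\[
S_t^\tp R_tS_t=\lambda_t|U_t|^2+\eta|S_t|^2\quad(t<T),\qquad
S_T^\tp R_TS_T=\lambda_T(\xi^i_T-\hat\xi)^2+\eta|S_T|^2 .
\]

By \eqref{eq:lossy}, we may realize the channel so that $Z_0=\emptyset$ on an event of probability $p$ that depends only on $\Theta_0$. Conditionally on this event, an affine pair induces an affine strategy of the test problem. Hence $\Jaff\ge pc$ for every $\eta$.

Now take the test strategy of cost less than $c'$, and run it without using $Z_0$. To do so, set $\tau_0=0$, $Y_t=\tau_{t+1}-\tau_t$ for $t<T$, and $Y_T=\hat\xi-\tau_T$. Set the other entries of $U^R_t$, and $U^L_T$, to zero. For $t<T$, use a right inverse of $B^L$ to find the $U^L_t$ that produces the required $U_t$. Since \eqref{eq:testcost} is finite, all $S_t$ are square integrable, and they do not depend on $\eta$. Hence $J^*<c'$ for small $\eta$.
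\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:decode}]
First let $\eps=0$, and put $L_l(z)=\prod_tk_{x_{l,t}}(z_t)$. If $z_t\in\Sigma_{x_{j,t}}$ for some $t$ and $j$, let $\hat l(z)$ be the least such $j$. Otherwise let $\hat l(z)$ be the least maximizer of $j\mapsto L_j(z)$. Put $d=\Lambda(\hat l)$.

Under $P^0_l$, genericity shows that the first rule almost surely returns $l$ whenever it applies. Where it does not apply, $P^0_l$ has density $L_l$ with respect to $\rho^{\otimes T}$. So for $j\ne l$,
\[
P^0_l(\hat l=j)\le\int_{\{L_j\ge L_l\}}L_l\,d\rho^{\otimes T}\le\int\sqrt{L_jL_l}\,d\rho^{\otimes T}=\prod_t\beta(x_{j,t},x_{l,t}).
\]
There are at most $M(M-1)$ ordered pairs, and $\beta\ge p>0$. Hence the claimed inequality holds strictly at $\eps=0$.

The mixed moments of $P^\eps_l$ are $\ee\prod_t\mu_{q_t}(x_{l,t}+\sqrt\eps G_t)$, where $\mu_0=1$. Each factor is bounded by $1$. It converges in probability to $\mu_{q_t}(x_{l,t})$, because $x_{l,t}$ is a Lebesgue point and $G_t$ has a bounded density. Therefore $P^\eps_l\to P^0_l$ weakly on $[0,1]^T$.

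Let $P=\sum_lP^0_l$. The Borel sets with $P$-null boundary form an algebra that generates the Borel $\sigma$-field, so they approximate every Borel set in $P$-measure. We may thus change $d$ on a set of small $P$-measure so that its level sets have $P$-null boundaries and the inequality stays strict. By weak convergence it then holds for all small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let $\Delta$ be the diameter of the codebook. Choose $T$ with $M^2\Delta^2\beta_T<\delta e_T$. Set $\lambda_T=1/e_T$, and $\lambda_t=\eps^{-2}$ for $0<t<T$.

Let $U_0$ move $\xi_0$ to the nearest codeword $x_l$, and let $U_t=0$ afterwards. The channel inputs are then $\Phi_tx_l+\sqrt\eps\,\Phi_t\sum_{s<t}N_s$. Take the decoder $d$ of Lemma \ref{lm:decode} with $\Lambda(l)=l$, and put $\hat\xi=x_d^i$. Then
\[
\limsup_{\eps\to0}\ee(\xi^i_T-\hat\xi)^2\le\Delta^2M^2\beta_T ,
\]
so the cost is less than $2\delta$ for all small $\eps$.

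Suppose that an affine strategy costs less than $1/5$. Then $\ee|U_0|^2\le1/4$ and $\sum_{0<t<T}\ee|U_t|^2\le\eps^2$. Compare it with the frozen strategy that has the same $U_0$ and the same estimator. The two laws of $(\xi_{0:T},Z_{1:T})$ differ only in the conditional laws of $\xi_{t+1}$ given the past, for $0<t<T$. These are $\mathcal N(\xi_t+U_t,\eps I)$ and $\mathcal N(\xi_t,\eps I)$. By the chain rule, the relative entropy of the first law with respect to the second is
\[
\sum_{0<t<T}\frac{\ee|U_t|^2}{2\eps}\le\frac\eps2 .
\]
By Pinsker's inequality their total variation distance is at most $\sqrt\eps/2$. Since $0\le\psi\le1$,
\[
\ee(\xi^i_T-\hat\xi)^2\ge\ee\,\psi(\xi^i_T-\hat\xi)\ge e_T-o(1)\qquad(\eps\to0),
\]
uniformly over such strategies. The terminal cost is then at least $1-o(1)$, which is a contradiction for small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cases}]
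Suppose first that $a$ is not a.e.\ constant. Then $F=\{x:a(x)<\alpha\}$ has positive measure, so it has a density point $x^*$. Choose open balls $O_1,\dots,O_M$ such that every tuple in their product is a $\delta$-codebook for $0$. For small $\sigma>0$, each set $F\cap(x^*+\sigma O_l)$ has positive measure. Pick a generic tuple $(y_l)$ in the product of these sets, and put
\[
b=x^*/\sigma,\qquad x_l=y_l/\sigma,\qquad\Phi_t=\sigma I,\qquad m=1 .
\]
By \eqref{eq:beta}, $\beta_1<\alpha=\alpha_\Phi$. So (a) holds.

Now suppose that $a=\alpha$ a.e.\ and that (b) and (c) both fail. Call $(x,y)$ \emph{separable} if $k_{\Phi x}\ne k_{\Phi y}$ for a set of matrices $\Phi$ of positive measure. We claim that a.e.\ pair is separable.

Let $n\ge2$. Since (b) fails, the set $\{(u,v):k_u\ne k_v\}$ has positive measure. If $x$ and $y$ are linearly independent, the linear map $\Phi\mapsto(\Phi x,\Phi y)$ is onto, so the preimage of this set has positive measure. This proves the claim for $n\ge2$.

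Let $n=1$. The set $\mathcal G=\{s\ne0:k_{su}=k_u\text{ for a.e. }u\}$ is a Borel subgroup of the multiplicative group of nonzero reals. A pair of nonzero numbers is separable exactly when $y/x\notin\mathcal G$. If $\mathcal G$ had positive measure, it would contain a neighborhood of $1$ by Steinhaus's theorem, and hence all positive numbers. By Fubini's theorem, $k_x$ would then be a.e.\ constant on each half-line, giving (b) or (c). So $\mathcal G$ is null, and the claim follows.

For each invertible $\Phi$, the tuple $(\Phi x_l)_l$ is generic for a.e.\ $(x_l)$. By Fubini's theorem and the claim, we can choose a $\delta$-codebook for $b=0$ such that all its pairs are separable and $(\Phi x_l)_l$ is generic for a.e.\ $\Phi$. For each of its $m=\binom M2$ pairs $\{x_j,x_l\}$, choose an invertible $\Phi$ that maps the codebook to a generic tuple and has $k_{\Phi x_j}\ne k_{\Phi x_l}$. Repeat these $m$ matrices periodically. By \eqref{eq:beta}, each product in the definition of $\beta_m$ has all factors at most $\alpha$ and some factor less than $\alpha$. Hence $\beta_m<\alpha^m=\alpha_\Phi$, and (a) holds.
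\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:exp}]
Under a frozen strategy, $\xi_0+U_0=b+u+L(\xi_0-b)$ with $|u|^2+\|L-I\|_F^2\le1/4$. So $\xi_t\sim\mathcal N(b+u,LL^\tp+t\eps I)$ for $1\le t\le T$. When $T\eps\le1$, this covariance lies between $I/4$ and $4I$. The density of $\xi_t$ is then at least
\begin{align}
h(x)=(8\pi)^{-n/2}\exp\big(-2(|x-b|+1/2)^2\big).\label{eq:h}
\end{align}
In particular $\int h\le1$.

Let $\omega(x,y)=\int\min(k_x,k_y)\,d\rho$, so that $a(x)-\|k_x-k_y\|_1\le\omega(x,y)\le a(x)$. Choose $r'\in(r,\alpha_\Phi)$. The set where $\prod_{t\le m}a(\Phi_tx)>r'$ has positive measure. Since $L^1(\rho)$ is separable, this set has a bounded Borel subset $E$ of positive measure on which each map $x\mapsto k_{\Phi_tx}$ varies by at most $(r'-r)/m$. All factors lie in $[0,1]$, so
\begin{align}
\prod_{t=1}^m\omega(\Phi_tx,\Phi_ty)\ge r\qquad(x,y\in E).\label{eq:overlap}
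\end{align}

Let $T=qm$, and fix a frozen strategy. The vectors $w_t=\xi_t-\xi_1=\sqrt\eps\sum_{0<s<t}N_s$ are independent of $\xi_1$. Let $\mathcal R(x,w)$ be the conditional mean of $\psi(\xi^i_T-\hat\xi)$ given $\xi_1=x$ and $w=w_{1:T}$. Under this conditioning, the law of $Z_{1:T}$ dominates $\bigotimes_tk_{\Phi_t(x+w_t)}\rho$. Every estimate is at distance at least $|x^i-y^i|/2$ from one of $x^i+w_T^i$ and $y^i+w^i_T$. Hence
\[
\mathcal R(x,w)+\mathcal R(y,w)\ge\psi\Big(\frac{x^i-y^i}2\Big)\prod_{t=1}^T\omega\big(\Phi_t(x+w_t),\Phi_t(y+w_t)\big).
\]
Integrate against $h(x)h(y)$ over $E\times E$, and average over $w$. By \eqref{eq:h}, the left side becomes at most $2\,\ee\,\psi(\xi^i_T-\hat\xi)$. The right side does not depend on the strategy.

Translation is continuous for locally Bochner integrable maps, so $\int_E\|k_{\Phi_t(x+v)}-k_{\Phi_tx}\|_1dx\to0$ as $v\to0$. Therefore, as $\eps\to0$, the integrated right side converges to its value at $w=0$. By \eqref{eq:overlap},
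\[
e_{qm}\ge\frac{r^q}2\int_E\int_E\psi\Big(\frac{x^i-y^i}2\Big)h(x)h(y)\,dx\,dy .
\]
The integral is positive and does not depend on $q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:poly}]
Here $K_x=\nu+K^s_x$ for a.e.\ $x$, where $\nu$ is a fixed measure of mass $\alpha>0$. Put $H_x=K^s_x\otimes\nu+\nu\otimes K^s_x$. With $h$ as in \eqref{eq:h}, let
\[
c_i=\inf_{g:\mathcal Z^2\to\R}\int h(x)\int\psi\big(x^i-g(z,z')\big)H_x(dz,dz')\,dx .
\]

We first show that some $c_i$ is positive. Suppose that all vanish. For each $i$, a minimizing sequence converges to $x^i$ in measure with respect to $h(x)\,dx\,H_x$, and a subsequence converges almost everywhere. Taking limits gives a Borel map $g:\mathcal Z^2\to\R^n$ such that, for a.e.\ $x$, we have $g=x$ $H_x$-a.e. By Fubini's theorem there is $z_0$ such that $\phi=g(\cdot,z_0)$ satisfies $\phi=x$ $K^s_x$-a.e., for a.e.\ $x$.

Let $\rho^s=\int K^s_x\,\gamma(dx)$. Integrating over $x$ gives
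\[
g(z,z')=\phi(z)\quad\rho^s\otimes\nu\text{-a.e.},\qquad g(z,z')=\phi(z')\quad\nu\otimes\rho^s\text{-a.e.}
\]
Let $\zeta$ be the largest measure below both $\rho^s$ and $\nu$. Then $\zeta\otimes\zeta$ is carried by $\{\phi(z)=\phi(z')\}$. This set is $\rho^s\otimes\rho^s$-null, because the image of $\rho^s$ under $\phi$ is the atomless measure $(1-\alpha)\gamma$. So $\zeta=0$, and there is a Borel set $D$ with $\nu(\mathcal Z\setminus D)=\rho^s(D)=0$. Then $D,\nu,\phi$ satisfy Definition \ref{def:aon}, contrary to the hypothesis.

Fix $i$ with $c_i>0$, and consider a frozen strategy with $T\eps\le1$. Given $\xi_{1:T}$, the law of $Z_{1:T}$ is almost surely
\[
\bigotimes_{t=1}^T(\nu+K^s_{\xi_t})\ \ge\ \sum_{t=1}^T\nu^{\otimes(t-1)}\otimes K^s_{\xi_t}\otimes\nu^{\otimes(T-t)} .
\]
In the $t$th term, replace $\xi^i_T$ by $\xi^i_t$ in the loss. Since $\psi$ is $2$-Lipschitz, this changes the expectation by at most $2\sqrt{T\eps}$. Bounding the density of $\xi_t$ below by $h$, we get
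\[
\ee\,\psi(\xi^i_T-\hat\xi)\ge\sum_{t=1}^T\int h(x)\int\psi\big(x^i-\hat\xi(z)\big)K^s_x(dz_t)\prod_{s\ne t}\nu(dz_s)\,dx-2T\sqrt{T\eps}.
\]
Group the terms $t=2j-1$ and $t=2j$, and fix the other $T-2$ outputs. By the definition of $c_i$, each group contributes at least $c_i\alpha^{T-2}$. Hence $e_T\ge c_i\lfloor T/2\rfloor\alpha^{T-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:sign}]
Let $\bar\beta=\int\sqrt{k_+k_-}\,d\rho$, which is less than $\alpha$. Put
\[
\theta=\frac{\alpha+\bar\beta}{2\alpha},\qquad\kappa=\alpha\theta^2=\frac{(\alpha+\bar\beta)^2}{4\alpha}>\bar\beta .
\]
Fix $r\in(\bar\beta,\kappa)$. We use steered test problems with $b=0$ and $\lambda_t=r^{-t}$.

\emph{Affine strategies.} We show that, for all $T$ and $\eps$, every affine strategy costs at least $c=\frac2\pi(1-r/\kappa)$. We track the R\'enyi entropy of order $1/2$ of the posterior, as in cutoff-rate converses such as \cite{Ari}.

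Put $U_T=\hat\xi-\xi_T$, so that the cost is $\sum_{t\le T}r^{-t}\ee U_t^2$. Let $\tilde\ee$ denote expectation when the same strategy is run over the channel $\tilde K_x=k_\pm\rho/\alpha$, with the sign chosen as that of $x$. We have $K_x\ge\alpha\tilde K_x$ for a.e.\ $x$. Each channel input has a density because of the fresh noise $N_{t-1}$. Since $U_t$ is a function of $(\xi_0,N_{0:T-1},Z_{1:t})$, it follows that
\begin{align}
\ee U_t^2\ge\alpha^t\,\tilde\ee U_t^2 .\label{eq:dom}
\end{align}

Work over $\tilde K$, and let $\mathcal F_t=\sigma(N_{0:T-1},Z_{1:t})$. Let $f_t$, $m_t$ and $v_t$ be the conditional density, mean and variance of $\xi_0$ given $\mathcal F_t$. Put $Q_t=(\int\sqrt{f_t})^2$, so that $Q_0=\sqrt{8\pi}$. The Cauchy--Schwarz inequality with weight $1+(x-m_t)^2/v_t$ gives Carlson's inequality
\begin{align}
Q_t\le2\pi\sqrt{v_t}.\label{eq:carlson}
\end{align}
Given $\mathcal F_t$ with $t<T$, the sign of the next channel input is a function of $\xi_0$. Let $I_+$ and $I_-$ be the integrals of $\sqrt{f_t}$ over the two corresponding sets. By Bayes' rule,
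\begin{align}
\tilde\ee[Q_{t+1}\mid\mathcal F_t]&=\frac1\alpha\int\big(I_+\sqrt{k_+}+I_-\sqrt{k_-}\big)^2d\rho\nonumber\\
&=\theta(I_++I_-)^2+(1-\theta)(I_+-I_-)^2\ \ge\ \theta Q_t .\label{eq:renyi}
\end{align}

The strategy is affine. So, by induction, $\xi_{t+1}$ equals $s_{t+1}\xi_0$ plus an $\mathcal F_t$-measurable term, where $s_{t+1}$ is $\mathcal F_t$-measurable. Put $s_0=1$ and $s_{T+1}=0$. For $0\le t\le T$, the variable $U_t-(s_{t+1}-s_t)\xi_0$ is $\mathcal F_t$-measurable, and hence
\begin{align}
\tilde\ee U_t^2\ge\tilde\ee\big[(s_{t+1}-s_t)^2v_t\big].\label{eq:slope}
\end{align}
Let $y_t=\theta^{-t}\,\tilde\ee[\min(1,|s_t|)Q_t]$ for $t\le T$, and let $y_{T+1}=0$. These numbers are finite by \eqref{eq:carlson}. We have $y_{t+1}\ge\theta^{-t}\,\tilde\ee[\min(1,|s_{t+1}|)Q_t]$, by \eqref{eq:renyi} for $t<T$ and trivially for $t=T$. Using \eqref{eq:carlson}, \eqref{eq:slope} and \eqref{eq:dom},
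\[
y_t-y_{t+1}\le2\pi\theta^{-t}\,\tilde\ee\big[|s_{t+1}-s_t|\sqrt{v_t}\big]\le2\pi\kappa^{-t/2}\big(\ee U_t^2\big)^{1/2}.
\]
Summing over $t$ and applying Cauchy--Schwarz gives
\[
8\pi=y_0^2\le\frac{4\pi^2}{1-r/\kappa}\sum_{t=0}^Tr^{-t}\ee U_t^2 ,
\]
which is the claimed bound.

\emph{A nonlinear strategy.} Choose a $\delta$-codebook $x_1<\dots<x_M$, of diameter $\Delta$, and thresholds $\sigma_j\in(x_j,x_{j+1})$ for $j<M$. For almost every such choice, each tuple $(x_l-\sigma_j)_l$ is generic, and $k_{x_l-\sigma_j}$ is $k_-$ for $l\le j$ and $k_+$ for $l>j$. Fix a choice with these properties. Since $\bar\beta<r$, we can choose $0=t_0<t_1<\dots<t_{M-1}$ one after another so that
\begin{align}
\Delta^2M^2r^{-t_j}\bar\beta^{\,t_j-t_{j-1}}<\delta/M .\label{eq:phases}
\end{align}
Let $T=t_{M-1}+1$ and $\tau_T=0$. Phase $j$ consists of the times $t_{j-1}<t\le t_j$, and during it $\tau_t=\sigma_j$.

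The local controller keeps an index $\iota$ such that $\xi_t=x_\iota+\sqrt\eps\sum_{s<t}N_s$ for $t\ge1$. It first sets $\iota$ by moving $\xi_0$ to the nearest codeword. Later it acts only to change $\iota$, which takes an action of size at most $\Delta$.

At time $t_j$, both controllers apply the decoder of Lemma \ref{lm:decode}, with $\Lambda(l)=\mathbf 1\{l\le j\}$, to the outputs of phase $j$. Call the result $d_j$. Suppose that $d_1=\dots=d_{j-1}=0$ and $d_j\ne\mathbf 1\{\iota\le j\}$. Then the local controller changes $\iota$ to $j$ if $d_j=1$, and to $j+1$ if $d_j=0$. It makes no other changes. The remote controller outputs $\hat\xi=x_{j^*}$, where $j^*$ is the first $j$ with $d_j=1$, or $M$ if there is none.

By induction, $\iota\ge j$ after phase $j-1$ whenever $d_1=\dots=d_{j-1}=0$. So the final index is always $j^*$, and the terminal cost is $r^{-T}T\eps$.

A change at time $t_j$ requires that, for at least one $l$, the decoder errs on the outputs
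\[
\chi\Big(x_l-\sigma_j+\sqrt\eps\sum_{s<t}N_s,\ \Theta_t\Big),\qquad t_{j-1}<t\le t_j .
\]
By Lemma \ref{lm:decode}, this has probability at most $M^2\bar\beta^{\,t_j-t_{j-1}}$ for small $\eps$. By \eqref{eq:phases}, the total cost is at most $\delta+(M-1)\delta/M+r^{-T}T\eps$. This is less than $2\delta$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm:main}, it suffices to show that these channels are not all-or-nothing. For an all-or-nothing channel and a fixed $z$, the function $x\mapsto K_x(\{z\})$ equals $\nu(\{z\})$ a.e.\ if $z\in D$, and vanishes a.e.\ otherwise. This settles (i) and (ii).

Suppose that the channel in (iii) is all-or-nothing. For a bounded set $F$ of packet values, $\nu(F)\le\mathbb P(Cx+V_t\in F)$ for a.e.\ $x$. Letting $|Cx|\to\infty$ gives $\nu(F)=0$. So delivered packets almost surely lie outside $D$. By Fubini's theorem, almost every value $v$ of $V_t$ satisfies $\phi(Cx+v)=x$ for a.e.\ $x$. This is impossible if $C$ has a nontrivial kernel. If $C=I$, it can hold for only one $v$, so $V_t$ would be almost surely constant.
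\end{proof}

\end{document}
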